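# Simultaneous Item Auctions with Side Bets on Prices: Tight Welfare Bounds for Correlated XOS and Subadditive Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous item auctions are approximately efficient when valuations are independent, but not when they are correlated. Feldman and Shabtai recovered a guarantee of $1/2$ under correlation by assuming that bidders do not underbid. We observe that this assumption can be impossible to satisfy, and ask what an auction can guarantee without it.

We show that correlation costs nothing if the seller may use large side bets. Bidders repeatedly submit sealed item bids and public forecasts of the competing prices. One random round is executed as a simultaneous first price auction, and the forecasts of that round are scored. This auction is prior-free and uses polynomial communication. For every joint distribution over finitely many types, with values at most $V$ and expected optimal welfare at least $1$, every Bayes Nash equilibrium obtains a $1-1/e-\varepsilon$ fraction of the optimal welfare for XOS valuations, and a $1/2-\varepsilon$ fraction for subadditive valuations. Neither constant can be improved with subexponential communication, even by cooperating bidders. For XOS valuations, $O(\varepsilon^{-2}\log(nmV))$ rounds suffice with $n$ bidders and $m$ items.

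The bets require risk-neutral bidders, and either a subsidy or compulsory participation. For subadditive valuations they are exponentially large. For XOS valuations and fixed $\varepsilon$, a sequential variant keeps them polynomial in $n$, $m$ and $V$.

## 1 Introduction

A seller with $m$ items and $n$ bidders can avoid eliciting exponentially long valuations by running one sealed-bid auction per item. The standard formats are simultaneous first price auctions (S1PA) and simultaneous second price auctions (S2PA). They are evaluated by the *Bayesian price of anarchy* (BPoA), the worst ratio of expected equilibrium welfare to expected optimal welfare.

**BPoA and correlation: background.** For independent valuations, the BPoA of S1PA is at least $1-1/e$ for XOS bidders [ST13] and at least $1/2$ for subadditive bidders [FFGL13]. These are also the best ratios that any algorithm can achieve with polynomial communication [F09, DNS10].

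The picture changes when valuations are correlated. Bhawalkar and Roughgarden [BR11] showed that the BPoA of S2PA becomes polynomially small, even under no overbidding. Dobzinski, Nisan and Oren [DNO14] showed that every one-round protocol with polynomial communication loses a polynomial factor for XOS bidders. Assadi [A17] showed that a constant factor requires $\Omega(\log m/\log\log m)$ rounds.

Interaction removes these obstacles for obedient bidders. Strategic bidders, however, can use the extra rounds to hide information and to threaten each other. Lucier and Borodin [LB10] bound the correlated BPoA of mechanisms built on non-adaptive greedy algorithms, where a bid is an entire valuation. Truthful mechanisms tolerate correlation, but those of Assadi, Kesselheim and Singla [AKS21] lose a factor that grows with $m$. Table 1 collects the relevant bounds.

| Auction | Prior | XOS | Subadditive |
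|---|---|---|---|
| S1PA [ST13, FFGL13] | independent | $1-1/e$ | $1/2$ |
| S2PA, no overbidding [BR11] | correlated | $O(n^{-1/4})$ | $O(n^{-1/4})$ |
| S2PA, no underbidding [FS20] | correlated | $1/2$ | $1/2$ |
| Truthful mechanisms, truthful play [AKS21] | any | $\Omega((\log\log m)^{-2})$ | $\Omega((\log\log m)^{-3})$ |
| Limit for subexponential communication [DNS10] | worst case | $1-1/e$ | $1/2$ |

*Table 1: Earlier results.*

### 1.1 No Underbidding and Correlation

The closest work to ours is that of Feldman and Shabtai [FS20]. Their *set no underbidding* condition (sNUB) concerns the items that a bidder loses but would receive in the optimum. Her bids on these items must add up to at least their marginal value. They prove that every equilibrium of S2PA satisfying sNUB obtains half of the optimal welfare, under any joint distribution.

Under correlation, a bidder may be unable to identify these items. The following example adapts the hidden-item constructions of [BR11, DNO14].

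**Example 1.1.** There are $m=d^3$ items, and $C$ is a uniformly random set of $d^2-1$ of them. For every item $j\notin C$, one *regular* bidder wants the items of $C\cup\{j\}$. There are $d^2$ further bidders, each of whom wants an independent uniformly random set of $d^2$ items. Roles are assigned by a uniformly random permutation, and each bidder sees only her own set. Her value is $1$ if she receives an item that she wants, and $0$ otherwise.

**Proposition 1.1.** *In Example 1.1, with ties broken by a fixed order, every strategy profile of S1PA or S2PA obtains less than a $3/(d-1)$ fraction of the expected optimal welfare.*

The proof is in Appendix A. Combined with the theorem of [FS20], it shows that for $d\ge7$ no equilibrium satisfies sNUB. A guarantee that applies to every prior must therefore come from the rules of the auction.

**Main Question.** *What BPoA can a prior-free auction with polynomial communication achieve under arbitrary correlation, with no restriction on how bidders bid?*

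### 1.2 Our Contribution

We answer this question for XOS and subadditive valuations when transfers are unrestricted. Throughout, bidders are risk neutral, type spaces are finite, values are at most $V$, and the expected optimal welfare is at least $1$. Communication depends only polylogarithmically on $V$.

Our *forecast auction* has $T$ rounds. In each round, every bidder submits sealed item bids and a forecast of the highest competing bid on each item. The forecasts are published, and the bids stay sealed. At the end, one uniformly random round is executed as an S1PA, and each bidder is fined for her forecast error in that round.

**Theorem [XOS valuations]:** With $T=O(\varepsilon^{-2}\log(nmV))$ rounds, the forecast auction has BPoA at least $1-1/e-\varepsilon$ under arbitrary correlation. For fixed $\varepsilon$, the fines are quasi-polynomial in $nmV$ (see Theorem 4.1).

For fixed $\varepsilon$, and $n,V$ polynomial in $m$, this number of rounds is optimal up to a factor of $O(\log\log m)$ by [A17].

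**Theorem [subadditive valuations]:** With $T=O(\varepsilon^{-2}m^2\log(nmV))$ rounds, the forecast auction has BPoA at least $1/2-\varepsilon$ under arbitrary correlation. The fines are exponentially large, with polynomial bit length (see Theorem 5.1).

For XOS valuations the bets can be made much smaller, at the cost of collecting the forecasts one bidder at a time.

**Theorem [XOS valuations, polynomial transfers]:** For every fixed $\varepsilon$, a sequential variant subsidized by the seller has BPoA at least $1-1/e-\varepsilon$ under arbitrary correlation. Participation is voluntary, all transfers are polynomial in $n,m,V$, and each bidder sends $m\cdot\mathrm{polylog}(nmV)$ bits (see Theorem 4.2).

Both constants are tight, by the following distributional form of the lower bounds of Dobzinski, Nisan and Schapira. Its proof is recalled in Appendix A.

**Theorem 1.1 (based on [DNS10]).** *Let $\lambda=1-1/e$ for XOS valuations and $\lambda=1/2$ for subadditive valuations. For every $\varepsilon>0$ there are $n$ and $c>0$ such that, for all large $m$, there is a prior with $V\le m$ on which every protocol using at most $2^{cm}$ bits obtains less than a $\lambda+\varepsilon$ fraction of the expected optimal welfare.*

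This bound applies to every strategy profile of every auction within the communication limit, whatever its payments, and even if it knows the prior.

| Valuations | Correlated BPoA | Rounds | Largest transfer |
|---|---|---|---|
| XOS | $1-1/e-\varepsilon$ | $O(\log(nmV))$, simultaneous | quasi-polynomial |
| XOS | $1-1/e-\varepsilon$ | $O(\log(nmV))$, sequential | polynomial |
| Subadditive | $1/2-\varepsilon$ | $O(m^2\log(nmV))$, simultaneous | exponential |

*Table 2: New results, for fixed $\varepsilon$.*

**Equilibrium existence.** Our auctions are finite games, so mixed equilibria exist. The guarantees cover all of them, including those sustained by non-credible threats.

**Limitations.** These are possibility results, and the stakes are far too large for practical use. The bets can be arranged so that the seller never pays, or so that participation is voluntary. We do not obtain both at once, and we leave open whether the optimal constants are attainable under both requirements. We make no claim about computing equilibria. Our XOS bounds apply to submodular valuations, but for that class $1-1/e$ is not the communication limit [FV10].

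### 1.3 Our Techniques

**Price guaranteed auctions.** The standard analysis charges each bidder the price that she *expects* for her optimal bundle. With independent types, these charges add up to at most the revenue. With correlated types they can be much larger, because an item's optimal owner may be exactly the bidder who expects it to be expensive.

When that happens, however, her forecast carries information about the optimal allocation. Only a limited amount can be learned about who should own an item. So if forecasts are published in every round, then in most rounds they are almost uncorrelated with optimal ownership, and the standard accounting works. This holds even if the bidders coordinate on entirely different bids in each round.

**Incentives.** Bids are not disclosed during play, so a change of bid cannot be punished. A change of forecast can be punished, but only in later rounds. The stakes decrease fast enough that later rounds matter little.

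**Earlier ideas that we use.** Betting on other bidders' reports goes back to Crémer and McLean [CM88] and to peer prediction [MRZ05]. Those mechanisms use the prior and ask for complete types. Geometrically scaled scoring rules appear in rational proofs [AM12]. Our information bound follows the reasoning of agreement protocols [Aa05] and correlation rounding [BRS11, RT12]. Definition 3.1 is a multi-item form of value and revenue covering [HHT14]. The deviating bids are those of [ST13] and [FFGL13], and Section 4.2 uses Hanson's market scoring rule [H03].

## 2 Preliminaries

### 2.1 Auctions

**Combinatorial auctions.** There are $n\ge2$ bidders and $m$ items. Each valuation $v_i:2^{[m]}\to[0,V]$ is monotone with $v_i(\emptyset)=0$, where $V$ is a positive integer. Bidders maximize expected value minus expected payment. For each profile $\mathbf v$, fix an optimal allocation $(S_i^*(\mathbf v))_i$, and let $OPT(\mathbf v)$ be its welfare. We take $0<\varepsilon<1/2$ and put
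$$L=\ln(e\,nmV).$$

**Sealed-bid auctions.** A sealed-bid auction has finite bid sets and nonnegative payments, and gives every bidder a *null bid* with which she pays nothing. We write $u_i(\mathbf b)$ for the utility of bidder $i$ and $\mathcal R(\mathbf b)$ for the revenue.

For $\eta$ with $1/\eta$ a positive integer, let $G_\eta=\{0,\eta,2\eta,\dots,V\}$. In *S1PA with precision $\eta$*, bidder $i$ submits $b_i\in G_\eta^m$. Each item goes to its highest bidder, who pays her bid. Ties are broken by a fixed order.

**Incomplete information.** A type profile $(\theta_1,\dots,\theta_n)$ is drawn from an arbitrary, commonly known distribution with finite support. Bidder $i$ observes $\theta_i$, which determines $v_i$ and may carry additional information. We write $\mathsf{OPT}=\mathbb E[OPT(\mathbf v)]$ and assume $\mathsf{OPT}\ge1$. Our auctions depend only on $n,m,V$ and $\varepsilon$.

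In an auction with several rounds, a *plan* specifies a bidder's action after every public history. A strategy maps her type to a distribution over plans.

**Definition 2.1.** A strategy profile is a *$\xi$-equilibrium* if no bidder can raise her ex ante expected utility by more than $\xi$ by changing her strategy. A *Bayes Nash equilibrium* (BNE) is a $0$-equilibrium.

We denote expected welfare by $\mathsf{SW}$. The BPoA is the infimum of $\mathsf{SW}/\mathsf{OPT}$ over all priors as above and all their BNE.

In the proofs we assume that strategies are pure. This loses no generality: append each bidder's realized plan to her type. The type space remains finite, and every deviation in the new game is available as a mixed deviation in the original game.

### 2.2 Valuation Classes

A valuation is **XOS** if it is a pointwise maximum of nonnegative additive functions. It is **subadditive** if $v(S\cup S')\le v(S)+v(S')$ for all $S,S'$. Every submodular valuation is XOS, and every XOS valuation is subadditive.

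## 3 Price Guaranteed Auctions

Consider a sealed-bid auction together with functions $p_{ij}(\mathbf b_{-i})\in[0,V]$, which we call *competing prices*. Write $p_i=(p_{ij})_{j\in[m]}$. For S1PA we always take $p_{ij}(\mathbf b_{-i})=\max_{k\ne i}b_{kj}$.

**Definition 3.1 (Price guaranteed auction).** The auction is *$(\lambda,\kappa)$-price guaranteed with precision $\eta$* for a class of valuations if every profile $\mathbf v$ in the class has numbers $r_i(\mathbf v)$ and $w_{ij}(\mathbf v)\in[0,V]$ with the following properties.

- **(P1)** $\sum_i r_i\ge\lambda\, OPT(\mathbf v)$ and $\sum_{i,j}w_{ij}\le\kappa\, OPT(\mathbf v)$.
- **(P2)** For every bidder $i$ and every distribution $D$ of $\mathbf b_{-i}$,
$$\max_{b_i}\mathbb E_D[u_i(b_i,\mathbf b_{-i})]\ \ge\ r_i-\sum_j\min\{w_{ij},\mathbb E_D[p_{ij}]\}-m\eta .$$
- **(P3)** For every bid profile $\mathbf b$, $\ \sum_{(i,j):\,w_{ij}>0}p_{ij}(\mathbf b_{-i})\le\mathcal R(\mathbf b)$.

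The left side of (P2) depends only on $v_i$ and $D$. A bidder therefore attains the bound without knowing $r_i$ or $w_{ij}$.

### 3.1 The Forecast Auction

Fix a sealed-bid auction with competing prices, a precision $\eta$ and a number of rounds $T$. Define
$$K=4V^2/\eta^2,\qquad B_t=T\cdot K^{T-t+1}.$$

**Definition 3.2 (Forecast auction).**

1. In each round $t=1,\dots,T$, every bidder $i$ submits a bid $b_i^t$ and a forecast $q_i^t\in G_\eta^m$. All submissions in a round are simultaneous. The forecasts are then published, and the bids are not.
2. The seller draws $\tau\in[T]$ uniformly and executes the sealed-bid auction on $\mathbf b^\tau$.
3. Bidder $i$ also pays the fine $B_\tau\|q_i^\tau-p_i(\mathbf b^\tau_{-i})\|_2^2$.

The expected utility of bidder $i$ is thus
$$\frac1T\sum_{t=1}^T\mathbb E\Big[u_i(\mathbf b^t)-B_t\|q_i^t-p_i(\mathbf b_{-i}^t)\|_2^2\Big].\tag{1}$$

**Remark.** As defined, the seller never pays, but a bidder's utility may be negative. Giving every bidder $mV^2B_\tau$ changes no incentives and lets her secure nonnegative utility with null bids. All results about the forecast auction hold for both versions.

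Fix a $\xi$-equilibrium with $\xi\le1$. Let $H_t$ be the list of forecasts published before round $t$. Define the honest forecast
$$f_i^t=\mathbb E[\,p_i(\mathbf b_{-i}^t)\mid\theta_i,H_t\,].$$

**Lemma 3.1.** *For every $i$ and $t$, $\ \mathbb E\|q_i^t-f_i^t\|_1\le2m\eta$.*

*Proof.* Every forecast $q$ that is a function of $(\theta_i,H_t)$ satisfies
$$\mathbb E\|q-p_i(\mathbf b_{-i}^t)\|_2^2=\mathbb E\|q-f_i^t\|_2^2+\mathbb E\|f_i^t-p_i(\mathbf b_{-i}^t)\|_2^2.\tag{2}$$

Consider the following deviation. Bidder $i$ follows her plan before round $t$. In round $t$ she keeps her bid and reports the grid point nearest to $f_i^t$. Afterwards she submits null bids and zero forecasts.

The terms of the sum in (1) before round $t$ are unchanged, and so is $\mathbf b^t$. By (2), the term of round $t$ increases by at least $B_t(\mathbb E\|q_i^t-f_i^t\|_2^2-m\eta^2/4)$. The later terms decrease in total by at most
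$$\sum_{t'>t}(V+mV^2B_{t'})\le2mV^2\sum_{t'>t}B_{t'}\le\frac{4mV^2B_t}{K}=m\eta^2B_t .$$
The equilibrium condition therefore gives
$$\mathbb E\|q_i^t-f_i^t\|_2^2\le\frac{m\eta^2}4+m\eta^2+\frac{T\xi}{B_t}\le2m\eta^2 .$$
The lemma follows by the Cauchy–Schwarz inequality. ∎

### 3.2 Incomplete Information: Extension Theorem for Correlated Types

The next lemma limits how much a sequence of announcements can reveal about the numbers $w_{ij}$.

**Lemma 3.2.** *Let $w_{ij}\in[0,V]$ be random variables on a finite probability space. For each $i$, let $\mathcal H_i^1\subseteq\dots\subseteq\mathcal H_i^{T+1}$ be a filtration. Put*
$$X_{ij}^t(s)=\Pr[w_{ij}>s\mid\mathcal H_i^t],\qquad \Delta_t=\sum_{i,j}\int_0^V\mathbb E\big[(X_{ij}^{t+1}(s)-X_{ij}^t(s))^+\big]\,ds .$$
*Then*
$$\frac1T\sum_{t=1}^T\Delta_t\le\Big(\mathbb E\sum_{i,j}w_{ij}+1\Big)\sqrt{\frac L{2T}} .$$

*Proof.* Fix $i,j,s$, and write $X^t=X_{ij}^t(s)$. Let $x=\Pr[w_{ij}>s]$, which we may assume is positive. Let $Q$ be the underlying measure conditioned on $w_{ij}>s$, and let $Q_t$ be the measure with density $X^t/x$. Then
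$$\mathbb E[(X^{t+1}-X^t)^+]=x\cdot d_{TV}(Q_{t+1},Q_t).$$

The measures $Q_t$ and $Q$ agree on $\mathcal H_i^t$, so the relative entropies telescope:
$$\sum_{t=1}^T \mathrm{KL}(Q_{t+1}\|Q_t)=\sum_{t=1}^T\mathbb E_Q\ln\frac{X^{t+1}}{X^t}=\mathbb E_Q\ln\frac{X^{T+1}}{x}-\mathbb E_Q\ln\frac{X^1}{x}\le\ln\frac1x .$$
The inequality holds because $X^{T+1}\le1$ and the subtracted term is itself a relative entropy. Pinsker's inequality and concavity of the square root now give
$$\frac1T\sum_t\mathbb E[(X^{t+1}-X^t)^+]\le x\sqrt{\frac{\ln(1/x)}{2T}}\le(x+e^{-L})\sqrt{\frac L{2T}} .$$
The last step is immediate for $x\ge e^{-L}$. For smaller $x$, it holds because $x\sqrt{\ln(1/x)}$ is increasing on $(0,1/e]$.

Finally, integrate over $s$ and sum over $i,j$. The terms $x$ contribute $\mathbb E\sum_{i,j}w_{ij}$, and the terms $e^{-L}$ contribute $nmVe^{-L}\le1$. ∎

**Theorem 3.1.** *Suppose that a sealed-bid auction is $(\lambda,\kappa)$-price guaranteed with precision $\eta$ for a class of valuations. Then for every prior over that class and every $\xi\le1$, every $\xi$-equilibrium of the $T$-round forecast auction satisfies*
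$$\mathsf{SW}\ \ge\ \lambda\,\mathsf{OPT}-(\kappa\,\mathsf{OPT}+1)\sqrt{\frac{L}{2T}}-5nm\eta-n\xi .$$

*Proof.* Let
$$U_t=\sum_i\mathbb E\Big[\max_{b_i}\mathbb E[u_i(b_i,\mathbf b_{-i}^t)\mid\theta_i,H_t]\Big].$$
A bidder may keep all her forecasts and replace each of her bids by a maximizer in this expression. This affects neither the public history, nor the other bidders' actions, nor her own fines. Since welfare equals auction utility plus auction revenue, the equilibrium condition gives
$$\mathsf{SW}\ge\frac1T\sum_t\big(U_t+\mathbb E[\mathcal R(\mathbf b^t)]\big)-n\xi.\tag{3}$$

Fix a round $t$, and write $w_{ij}=w_{ij}(\mathbf v)$ for the realized profile $\mathbf v$. Apply (P2) to this profile, with $D$ the conditional law of $\mathbf b^t_{-i}$ given $(\theta_i,H_t)$. By (P1) and Lemma 3.1,
$$U_t\ge\lambda\,\mathsf{OPT}-\sum_{i,j}\mathbb E\min\{w_{ij},f_{ij}^t\}-nm\eta\ge\lambda\,\mathsf{OPT}-\sum_{i,j}\mathbb E\min\{w_{ij},q_{ij}^t\}-3nm\eta.\tag{4}$$

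Let $X_{ij}^t(s)=\Pr[w_{ij}>s\mid H_t]$, and define $\Delta_t$ as in Lemma 3.2. The forecast $q^t_{ij}$ is part of $H_{t+1}$. Hence
$$\mathbb E\min\{w_{ij},q_{ij}^t\}=\int_0^V\mathbb E\big[\mathbf 1[q_{ij}^t>s]\,\mathbf 1[w_{ij}>s]\big]ds=\int_0^V\mathbb E\big[\mathbf 1[q_{ij}^t>s]\,X_{ij}^{t+1}(s)\big]ds .$$
Since $X_{ij}^t(s)\le X_{ij}^t(0)$, we have
$$X_{ij}^{t+1}(s)\le X_{ij}^t(0)+\big(X_{ij}^{t+1}(s)-X_{ij}^t(s)\big)^+ .$$
Substituting this, and using Lemma 3.1 again,
$$\sum_{i,j}\mathbb E\min\{w_{ij},q_{ij}^t\}\le\sum_{i,j}\mathbb E[X_{ij}^t(0)\,q_{ij}^t]+\Delta_t\le\sum_{i,j}\mathbb E[X_{ij}^t(0)\,f_{ij}^t]+2nm\eta+\Delta_t.\tag{5}$$

The weight $X_{ij}^t(0)$ is a function of $H_t$, so the definition of $f_i^t$ gives
$$\mathbb E[X_{ij}^t(0)\,f_{ij}^t]=\mathbb E[X_{ij}^t(0)\,p_{ij}(\mathbf b_{-i}^t)].$$
For any fixed history and any fixed $\mathbf b$, average (P3) over the conditional law of $\mathbf v$ given that history. The result is $\sum_{i,j}X_{ij}^t(0)\,p_{ij}(\mathbf b_{-i})\le\mathcal R(\mathbf b)$. This holds for every $\mathbf b$, so it holds for $\mathbf b^t$, and therefore
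$$\sum_{i,j}\mathbb E[X_{ij}^t(0)\,f_{ij}^t]\le\mathbb E[\mathcal R(\mathbf b^t)].\tag{6}$$

Inequalities (4)–(6) give
$$U_t+\mathbb E[\mathcal R(\mathbf b^t)]\ge\lambda\,\mathsf{OPT}-5nm\eta-\Delta_t .$$
Substituting into (3) and applying Lemma 3.2 with (P1) completes the proof. ∎

**Corollary 3.1.** *In Theorem 3.1, suppose that $\kappa\ge1$, $\eta=1/\lceil20nm/\varepsilon\rceil$ and $T=\lceil8\kappa^2L/\varepsilon^2\rceil$. Then every $\frac{\varepsilon}{4n}$-equilibrium satisfies $\mathsf{SW}\ge(\lambda-\varepsilon)\mathsf{OPT}$. Every fine is at most $(nmV/\varepsilon)^{O(T)}$.*

*Proof.* Since $\mathsf{OPT}\ge1$, the three error terms are at most $\frac\varepsilon2\mathsf{OPT}$, $\frac\varepsilon4\mathsf{OPT}$ and $\frac\varepsilon4\mathsf{OPT}$. No fine exceeds $mV^2B_1$. ∎

When the sealed-bid auction is S1PA, each bidder sends $O(m\log(nmV/\varepsilon))$ bits per round.

## 4 S1PA with XOS Valuations

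### 4.1 XOS Valuations under Simultaneous Forecasts

For an XOS profile $\mathbf v$, choose nonnegative additive functions $a_i\le v_i$ with $a_i(S_i^*)=v_i(S_i^*)$. Define
$$w_{ij}=\begin{cases}(1-1/e)\,a_{ij}&\text{if } j\in S_i^*,\\0&\text{otherwise.}\end{cases}\tag{7}$$

**Lemma 4.1 (based on [ST13]).** *In S1PA with precision $\eta$, for every distribution $D$ of $\mathbf b_{-i}$,*
$$\max_{b_i}\mathbb E_D[u_i(b_i,\mathbf b_{-i})]\ge\sum_j\big(w_{ij}-\mathbb E_D\min\{w_{ij},p_{ij}\}\big)-m\eta .$$
*Consequently, S1PA is $(1-1/e,1)$-price guaranteed with precision $\eta$ for XOS valuations.*

*Proof.* For each $j$ with $w_{ij}>0$, draw $x_j\in[0,w_{ij}]$ with density $1/(a_{ij}-x)$, and bid $x_j$ rounded up to the grid. Bid zero on all other items. Since $a_i\le v_i$ and $x_j\le a_{ij}$, the utility is at least
$$\sum_{j:\,w_{ij}>0}(a_{ij}-x_j)\,\mathbf 1[x_j>p_{ij}]-m\eta .$$
The expectation of the $j$th term over $x_j$ is $(w_{ij}-p_{ij})^+=w_{ij}-\min\{w_{ij},p_{ij}\}$. This proves the inequality.

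Now take $r_i=\sum_jw_{ij}$. Property (P1) is immediate, and (P2) follows from Jensen's inequality. Each item has at most one bidder with $w_{ij}>0$, and its winning bid is at least $p_{ij}$. This gives (P3). ∎

Lemma 4.1 and Corollary 3.1 yield the following.

**Theorem 4.1.** *Consider the forecast auction built on S1PA, with $\eta=1/\lceil20nm/\varepsilon\rceil$ and $T=\lceil8L/\varepsilon^2\rceil$. For every prior over XOS valuations as in Section 2, possibly correlated, every $\frac{\varepsilon}{4n}$-equilibrium satisfies $\mathsf{SW}\ge(1-1/e-\varepsilon)\mathsf{OPT}$.*

### 4.2 XOS Valuations with Polynomial Transfers

In the forecast auction, the stakes shrink by a polynomial factor in each round. We now reduce this factor to a constant by paying each bidder only for improving on an earlier forecast. The total reward then telescopes, which limits how much all bidders together can stand to lose in later rounds.

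**Parameters.** In this subsection, let $g=\lceil6/\varepsilon\rceil$ and $\gamma=1/g$, and set
$$\eta=\frac{\gamma}{2nm},\qquad\rho=\frac\eta V,\qquad T=\lceil8g^2L\rceil,\qquad B_t=(8g^3)^{T-t}.$$

Define breakpoints by $s_0=0$ and $s_{\ell+1}=\min\{V,(1+\gamma)s_\ell+\eta\}$, stopping at $V$. There are $O(g\log(V/\eta))$ of them. Let $\underline p$ be the largest breakpoint that is at most $p$. For $w,p\in[0,V]$,
$$\min\{w,p\}\le\min\{w,\underline p\}+\gamma w+\eta.\tag{8}$$

For $m$-tuples $y,z$ of functions on $[0,V)$, write
$$\langle y,z\rangle=\sum_j\int_0^Vy_j(s)z_j(s)\,ds,\qquad\|y\|^2=\langle y,y\rangle .$$
A *curve* is an $m$-tuple of functions into $[0,1]$ that are constant on each interval $[s_\ell,s_{\ell+1})$. It forecasts the probability that each price reaches each breakpoint.

**Definition 4.1 (Sequential forecast auction).** Each round $t=1,\dots,T$ has three steps.

1. All bidders submit sealed bids $b_i^t\in G_\eta^m$.
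2. Each bidder is publicly assigned to one of $g$ groups, independently and uniformly.
3. In the order $1,\dots,n$, each bidder $i$ publishes a curve $q_i^t$ whose values are multiples of $\rho$.

Let $\bar q_i^{\,t}$ be the last curve published in $i$'s group before her turn in round $t$, or zero if there is none. Let $Y_{ij}^t(s)=\mathbf 1[\underline{p}>s]$, where $p$ is the highest round-$t$ bid on $j$ from outside $i$'s group, or zero if there is none.

At the end, the seller draws $\tau\in[T]$ uniformly and executes S1PA on $\mathbf b^\tau$. Bidder $i$ also receives the possibly negative reward
$$B_\tau\big(\|\bar q_i^{\,\tau}-Y_i^\tau\|^2-\|q_i^\tau-Y_i^\tau\|^2\big).$$

A bidder *abstains* from a round by bidding zero and repeating $\bar q_i^{\,t}$. Her payoff from that round is then nonnegative, whatever the others do.

**Theorem 4.2.** *For every prior over XOS valuations as in Section 2, possibly correlated, every BNE of the sequential forecast auction satisfies $\mathsf{SW}\ge(1-1/e-\varepsilon)\mathsf{OPT}$. Every transfer has absolute value at most $(nmV)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$. For fixed $\varepsilon$, each bidder sends $m\cdot\mathrm{polylog}(nmV)$ bits.*

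Fix a BNE. Let $H_t$ be the public history before round $t$. Let $\pi_i^t$ be the conditional expectation of $Y_i^t$ given $\theta_i$ and the public history at $i$'s turn in round $t$.

A bidder's sealed bid affects neither the public history nor her own reward. Each of her bids is therefore a best response in S1PA given $(\theta_i,H_t)$. In particular, expected auction utilities are nonnegative in every round, and so
$$\mathbb E[\mathcal R(\mathbf b^t)]\le\mathsf{OPT}.\tag{9}$$

**Lemma 4.2.** *For every $t$, $\ \sum_i\mathbb E\|q_i^t-\pi_i^t\|^2\le\gamma^2\,\mathsf{OPT}$.*

*Proof.* Let $W_i^t$ be bidder $i$'s expected payoff, including her reward, conditional on $\tau=t$. Members of a group have the same target $Y_i^t$. Their rewards thus telescope to at most $B_t\|Y_i^t\|^2\le B_t\mathcal R(\mathbf b^t)$. By (9),
$$\sum_iW_i^t\le(1+gB_t)\mathsf{OPT}\le2gB_t\,\mathsf{OPT}.$$

Bidder $i$ can follow her plan until her turn in round $t$, publish $\pi_i^t$ rounded to multiples of $\rho$, and abstain from all later rounds. This leaves $\mathbf b^t$, $Y_i^t$, $\bar q_i^{\,t}$ and all earlier rounds unchanged. By the analogue of (2) and the equilibrium condition,
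$$B_t\big(\mathbb E\|q_i^t-\pi_i^t\|^2-mV\rho^2\big)\le\sum_{t'>t}W_i^{t'} .$$
Sum over $i$, and use $\sum_{t'>t}B_{t'}\le B_t/(4g^3)$. This gives
$$\sum_i\mathbb E\|q_i^t-\pi_i^t\|^2\le\frac{\gamma^2}2\mathsf{OPT}+nmV\rho^2\le\gamma^2\,\mathsf{OPT}. \qquad ∎$$

*Proof of Theorem 4.2.* Every transfer is at most $mV(B_1+1)$ in absolute value. The bounds on transfers and communication then follow from the choice of parameters.

For the welfare bound, take $w_{ij}$ from (7) and define
$$A_{ij}(s)=\mathbf 1[w_{ij}>s],\qquad X_i^t=\mathbb E[A_i\mid H_t],\qquad Z_i^t=\mathbb E[A_i\mid\theta_i,H_t].$$
Let $\Delta_t$ and $\Delta_t'$ be the quantities of Lemma 3.2 for $X$ and $Z$, respectively. Since $\mathbb E\sum_{i,j}w_{ij}\le\mathsf{OPT}$ and $\mathsf{OPT}\ge1$,
$$\frac1T\sum_t(\Delta_t+\Delta_t')\le4\,\mathsf{OPT}\sqrt{\frac L{2T}}\le\gamma\,\mathsf{OPT}.\tag{10}$$

Fix $t$, and drop the round index from $q,\pi$ and $Y$. Let $P_{ij}(s)=\mathbf 1[\underline{p}>s]$ for $p=p_{ij}(\mathbf b_{-i}^t)$. Bids are best responses, so Lemma 4.1 applies with $D$ the law of $\mathbf b_{-i}^t$ given $(\theta_i,H_t)$. Combine it with (8) and the identity
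$$\mathbb E\big\langle A_i,\mathbb E[P_i\mid\theta_i,H_t]\big\rangle=\mathbb E\langle Z_i^t,P_i\rangle .$$
Since $2nm\eta=\gamma\le\gamma\,\mathsf{OPT}$, we obtain
$$\sum_i\mathbb E[u_i(\mathbf b^t)]\ge(1-1/e-2\gamma)\,\mathsf{OPT}-\sum_i\mathbb E\langle Z_i^t,P_i\rangle.\tag{11}$$
We bound the last sum in four steps.

*Step 1: the groups.* The groups of round $t$ are independent of the types, of $H_t$ and of $\mathbf b^t$. A fixed highest competitor of $i$ on item $j$ lies outside $i$'s group with probability $1-\gamma$, and in that case $Y_{ij}=P_{ij}$. Also, $Z_i^t$ is known to bidder $i$ at her turn. Hence
$$\sum_i\mathbb E\langle Z_i^t,P_i\rangle\le\sum_i\mathbb E\langle Z_i^t,Y_i\rangle+\gamma\,\mathsf{OPT}=\sum_i\mathbb E\langle Z_i^t,\pi_i\rangle+\gamma\,\mathsf{OPT}.$$

*Step 2: private learning.* The curve $\pi_i$ takes values in $[0,1]$ and is a function of $(\theta_i,H_{t+1})$. The positive and negative parts of a martingale increment have equal expectations. Hence
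$$\sum_i\mathbb E\langle Z_i^t,\pi_i\rangle\le\sum_i\mathbb E\langle Z_i^{t+1},\pi_i\rangle+\Delta_t'=\sum_i\mathbb E\langle A_i,\pi_i\rangle+\Delta_t' .$$

*Step 3: public learning.* We have $\sum_i\mathbb E\|X_i^t\|^2\le\sum_i\mathbb E\|A_i\|^2\le\mathsf{OPT}$. By Lemma 4.2 and Cauchy–Schwarz, exchanging $\pi_i$ and $q_i$ in a sum of inner products with $A_i$ or $X_i^t$ costs at most $\gamma\,\mathsf{OPT}$. Since $q_i$ is part of $H_{t+1}$,
$$\begin{aligned}\sum_i\mathbb E\langle A_i,\pi_i\rangle&\le\sum_i\mathbb E\langle X_i^{t+1},q_i\rangle+\gamma\,\mathsf{OPT}\\&\le\sum_i\mathbb E\langle X_i^t,q_i\rangle+\Delta_t+\gamma\,\mathsf{OPT}\\&\le\sum_i\mathbb E\langle X_i^t,\pi_i\rangle+\Delta_t+2\gamma\,\mathsf{OPT}.\end{aligned}$$

*Step 4: revenue.* We have $\sum_iX_{ij}^t(s)\le1$, and $Y_{ij}(s)=1$ only if the winning bid on $j$ exceeds $s$. Hence
$$\sum_i\mathbb E\langle X_i^t,\pi_i\rangle=\sum_i\mathbb E\langle X_i^t,Y_i\rangle\le\mathbb E[\mathcal R(\mathbf b^t)].$$

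Substituting the four steps into (11) shows that the expected welfare of round $t$ is at least
$$(1-1/e-5\gamma)\,\mathsf{OPT}-\Delta_t-\Delta_t' .$$
Averaging over $t$, and using (10) and $6\gamma\le\varepsilon$, proves the theorem. ∎

## 5 S1PA with Subadditive Valuations

A subadditive valuation need not have a supporting additive function. We therefore use larger numbers $w_{ij}$. This increases the number of rounds but does not affect the limiting ratio.

**Lemma 5.1 (based on [FFGL13]).** *S1PA is $(1/2,m)$-price guaranteed with precision $\eta$ for subadditive valuations.*

*Proof.* Let $r_i=v_i(S_i^*)/2$. Let $w_{ij}=v_i(S_i^*)$ for $j\in S_i^*$, and $w_{ij}=0$ otherwise. Property (P1) is immediate, and (P3) holds as in Lemma 4.1.

For (P2), fix $i$ and $D$, and write $S=S_i^*$ and $p=p_i(\mathbf b_{-i})$. If $\mathbb E[p_j]\ge v_i(S)$ for some $j\in S$, then the right side of (P2) is negative and the null bid suffices. Otherwise, we need a bid whose expected utility is at least $v_i(S)/2-\sum_{j\in S}\mathbb E[p_j]-m\eta$.

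Draw an independent copy $p'$ of $p$. If $p_j'=V$ for some $j\in S$, submit the null bid. Otherwise, bid $p_j'+\eta$ on each $j\in S$ and zero elsewhere. In both cases the utility is at least
$$v_i(\{j\in S:p_j\le p_j'\})-\sum_{j\in S}p_j'-m\eta ,$$
since in the first case this expression is negative.

The sets $\{j\in S:p_j\le p_j'\}$ and $\{j\in S:p_j'\le p_j\}$ have the same distribution, and their union is $S$. By subadditivity, each has expected value at least $v_i(S)/2$. This proves (P2). ∎

Lemma 5.1 and Corollary 3.1 yield the following.

**Theorem 5.1.** *Consider the forecast auction built on S1PA, with $\eta=1/\lceil20nm/\varepsilon\rceil$ and $T=\lceil8m^2L/\varepsilon^2\rceil$. For every prior over subadditive valuations as in Section 2, possibly correlated, every $\frac{\varepsilon}{4n}$-equilibrium satisfies $\mathsf{SW}\ge(1/2-\varepsilon)\mathsf{OPT}$. The communication and the bit length of the fines are polynomial in $n$, $m$, $\log V$ and $1/\varepsilon$.*

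## Appendix A: Missing Proofs from Section 1

### A.1 Proof of Proposition 1.1

Giving each regular bidder her item outside $C$ yields welfare greater than $d^3-d^2$.

Fix a strategy profile and an item $j$, and condition on $j\notin C$. Exactly one regular bidder wants $j$. Let $N$ be the number of other bidders who want it, so that $N\sim\mathrm{Bin}(d^2,1/d)$. The sets of these $N+1$ bidders are independent and uniform among the $d^2$-element sets containing $j$. Given their identities and sets, each of them is therefore equally likely to be the regular one.

Their bids depend only on their identities, their sets and their private coins. The regular bidder can win $j$ only if she ranks first among them, which has probability
$$\mathbb E\Big[\frac1{N+1}\Big]\le\frac{d}{d^2+1}<\frac1d .$$

Thus regular bidders who win their own items contribute at most $d^2$ to the expected welfare. Regular bidders who win an item of $C$ contribute at most $d^2$, and so do the remaining bidders. The expected welfare is at most $3d^2$, which proves the claim. ∎

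### A.2 Proof of Theorem 1.1

We use the following lower bound [BJKS04]. Suppose that $n$ players hold sets $I_1,\dots,I_n\subseteq[N]$ that are either pairwise disjoint or have an element common to all. For fixed $n$, deciding which case holds with bounded error requires $\Omega(N)$ bits of randomized communication.

Let $\delta=\varepsilon/4$. Choose $n$ so that $\frac{n+1}{2n}\le\frac12+\delta$ and $1-(1-\frac1n)^n\le1-\frac1e+\delta$. Draw $N=\lfloor2^{c'm}\rfloor$ independent partitions $(C_1^z,\dots,C_n^z)$ of the items, assigning each item to a uniformly random part. For small enough $c'>0$ and large $m$, Hoeffding's inequality and a union bound show that both of the following hold with positive probability:

- $C_i^z\cap C_k^{z'}\ne\emptyset$ whenever $i\ne k$ and $z\ne z'$.
- $\big|\bigcup_iC_i^{z_i}\big|\le(1-1/e+2\delta)m$ whenever $z_1,\dots,z_n$ are distinct.

Fix such partitions.

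*Subadditive valuations.* Let $v_i(S)=2$ if $S\supseteq C_i^z$ for some $z\in I_i$, and let $v_i(S)=1$ for every other nonempty $S$. The optimum is $M=2n$ if there is a common element, and at most $n+1$ if the sets are disjoint.

*XOS valuations.* Let $v_i(S)$ be the largest of $\min\{1,|S|\}$ and the numbers $|S\cap C_i^z|$ for $z\in I_i$. The optimum is $M=m$ if there is a common element, and at most $(1-1/e+2\delta)m+n$ if the sets are disjoint.

In both families, for large $m$, the optimum in the disjoint case is at most $(\lambda+3\delta)M$.

Suppose that for every prior on the family, some protocol with at most $2^{cm}$ bits obtains a $\lambda+\varepsilon$ fraction of the expected optimum. Apply the minimax theorem to the payoff "welfare minus $(\lambda+\varepsilon)OPT(\mathbf v)$". It gives a public-coin protocol of the same length with this guarantee, in expectation, on every instance.

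Its welfare exceeds $(\lambda+3\delta)M$ with probability at least $\delta$ when there is a common element, and never when the sets are disjoint. Run it $O(1/\delta)$ times, and have the players announce their values after each run. This decides disjointness with $O((2^{cm}+n\log m)/\delta)$ bits, a contradiction for $c<c'$ and large $m$. ∎
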